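# Volume-optimal Confidence Sets for Arbitrary High-dimensional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces SVAC (Sequential Variance-Altered Covering), a method for learning small confidence sets of an arbitrary distribution on $\mathbb R^d$. The task is to output a set of probability at least $\delta-\gamma$ whose volume competes with that of the smallest Euclidean ball of probability $\delta$. The polynomial-time algorithm of Gao, Shan, Srinivas and Vijayaraghavan loses a factor $\exp(\tilde O(\sqrt d))$ in volume. SVAC removes this loss: for every fixed $\gamma$, it finds in polynomial time a set whose volume is at most that of the best ball. It also achieves a dimension-free factor $\exp(\tilde O(1/\gamma))$ in time $\mathrm{poly}(d,1/\gamma)$. Statistical query lower bounds indicate that both forms of dependence on $\gamma$ are needed. The method's geometric schedule echoes the sequential variance reduction that Mukhoty, Dey and Kar developed for robust generalized linear models.

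## 1 Introduction

A confidence set for a distribution $P$ is a region that contains a fresh draw from $P$ with prescribed probability. Such sets are used in anomaly detection, support estimation and conformal prediction, and they are informative only when they are small. If $P$ is arbitrary, the smallest such set cannot be learnt from samples. One therefore competes with a class of simple sets, the most basic being Euclidean balls.

**Problem Description:** We are given i.i.d. samples from an unknown distribution $P$ on $\mathbb R^d$, $d\ge2$, a coverage level $\delta\in(0,1)$ and a slack $\gamma\in(0,\delta)$. Let
$$\mathrm{OPT}=\inf\{\mathrm{vol}(B): B\text{ is a closed Euclidean ball with }P(B)\ge\delta\}.$$
Can we efficiently find a set $S$ with $P(S)\ge\delta-\gamma$ and volume close to $\mathrm{OPT}$? Nothing is assumed about $P$ inside or outside the best ball, and most of the mass may lie outside it.

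**Volume Ratio:** A learner has *ratio* $\Gamma$ if its output satisfies $P(S)\ge\delta-\gamma$ and $\mathrm{vol}(S)\le\Gamma\cdot\mathrm{OPT}$. The ratio refers to the volume itself and not to its $d$-th root. Thus a ball whose radius is 1% too large has a ratio exponential in $d$.

**Learner Models:** A *proper* learner must output a ball. An *improper* learner may output any set with an efficient membership test. Proper learning with a small ratio is intractable, whereas an improper learner can achieve ratio $\exp(\tilde O(\sqrt d))$ in polynomial time for fixed $\delta,\gamma$ [7]. This leaves open the best ratio available to efficient improper learners, and in particular whether it must grow with $d$.

**Contributions:** This paper settles that question by giving:

1. a learner with ratio **exactly 1** that runs in time $d^{\mathrm{poly}(1/\gamma)}$;
2. a learner with dimension-free ratio $\exp(\tilde O(1/\gamma))$ that runs in time $\mathrm{poly}(d,1/\gamma)$, outputs at most $\log_2d$ ellipsoids, and extends to competing with unions of balls;
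3. lower bounds for statistical query learners: ratio 1 needs an exponent of $d$ that is polynomial in $1/\gamma$, and a fixed exponent forces ratio $\exp(\gamma^{-\Omega(1)})$.

## 2 Related Works

*Minimum volume sets* are well understood statistically [13, 14]. For balls, empirical volume minimization achieves ratio 1 with $O(d/\gamma^2)$ samples. However, finding the densest ball is NP-hard [4]. Core-set methods [3] give ratio $\exp(\tilde O(d/\log d))$ in polynomial time (see [7]).

The closest work is that of Gao, Shan, Srinivas and Vijayaraghavan [7], whose ratio $\exp(\tilde O(\sqrt d))$ is the best earlier bound that I know of. They show that the mean can stand in for the unknown centre when all directional variances are small, and they stretch the output along the remaining directions. Both observations are used here, and Lemma 7 is a version of the first. They stretch once, and balancing the two sources of error gives $\sqrt d$. SVAC stretches repeatedly by decreasing amounts, at a total cost that does not depend on $d$. A later paper [8] competes with ellipsoids of bounded condition number, with a ratio that is exponential in $d$ for fixed parameters.

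*Sequential variance alteration* is the idea behind the SVAM framework of Mukhoty, Dey and Kar [12]. SVAM weights the data using a likelihood with inflated variance, refits, and then lowers the variance geometrically. Its analysis maintains an invariant of the form $\beta_t\cdot\text{error}_t\le1$. That work recovers the parameters of a generative model under corruption and does not consider volumes or arbitrary distributions.

*Several techniques* are borrowed. A tree of overlapping subsets controlled by a sum of squared masses comes from the multifilter of [6]. The subsets are found by region growing [2, 15]. The ratio-1 learner ends with a polynomial relaxation in the style of agnostic and reliable learning [10, 11]. The lower bounds use the hidden-direction construction of [5].

## 3 The SVAC Algorithm

Let $\mu$ be the empirical distribution of the $n$ samples. Suppose for now that the target ball $B$ has a known radius, scaled to $\sqrt d$, and an unknown centre $c$. Write $V_0$ for its volume and $\|u\|_A^2=u^\top Au$.

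The ball $B$ is a level set of the Gaussian likelihood $\mathcal N(c,I)$. As in SVAM, one could hedge against ignorance of $c$ by inflating this Gaussian and then lowering its variance. There are two obstacles. The data need not identify $c$, so the distance to $c$ cannot measure progress. Also, inflating every direction by a factor $1+\epsilon$ multiplies volumes by $(1+\epsilon)^{d/2}$.

**Key Idea:** SVAC inflates the covariance to a matrix $\Sigma\succeq I$ only along directions in which the data is spread out. It measures progress by the *excess variance* $\mathrm{tr}(\Sigma-I)$. The points of $B$ then fall into two groups.

- Points far from $c$ along the inflated directions have little of their squared distance left for the other directions. Almost all of them lie in a level set of the inflated Gaussian that is much smaller than $B$, so they are covered almost for free.
- The other points form a tight cluster along the inflated directions. Refitting on a neighbourhood of this cluster halves the bound on the excess variance.

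Thus the intermediate likelihoods, which SVAM discards, become part of the output.

### 3.1 Direction-dependent Variance-altering Transformations

Fix an accuracy $\eta\in(0,1/4]$ and set
$$\rho=3+\log_2\log_2\frac1\eta,\qquad \lambda=32\rho^2,\qquad L=\frac\lambda\eta,\qquad \beta_t=\frac{2^{t+2}}d .$$
Let $H$ be the least $t\ge1$ with $1/\beta_t\le L$. Note that $H\le\log_2d$.

**The Transformation:** For a set $T$ of sample points, let $m_T$ be its mean (zero if $T$ is empty). Define
$$C_T=\int_T(x-m_T)(x-m_T)^\top d\mu,\qquad \Sigma_T=I+(C_T/\lambda-I)_+,\qquad Q_T=\Sigma_T^{-1},\qquad M_T=I-Q_T .$$
Here $(\cdot)_+$ replaces negative eigenvalues by zero, and $C_T$ is not divided by $\mu(T)$. By construction,
$$0\preceq Q_T\preceq I,\qquad Q_T^{1/2}C_TQ_T^{1/2}\preceq\lambda I.\tag{1}$$
The likelihood ratio of $\mathcal N(p,I)$ to $\mathcal N(p,\Sigma_T)$ at $x$ is proportional to $\exp(-\frac12\|x-p\|_{M_T}^2)$. SVAC obtains $0/1$ weights by thresholding this ratio around a few pivots $p$.

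**The Algorithm:** Since the correct pivot is unknown, SVAC builds a tree.

> **Algorithm 1: SVAC**
>
> 1. The root, at depth 0, is the whole sample. Give it infinite variance, that is, $Q=0$ and $M=I$.
> 2. For $t=0,\dots,H-1$ and each node $T$ at depth $t$:
>    - if $t\ge1$, record the ellipsoid $E_T=\{x:\|x-m_T\|_{Q_T}^2\le d-3/\beta_t\}$;
>    - let the children of $T$ be $\mathrm{Split}(T,\|\cdot\|_{M_T},4/\sqrt{\beta_t})$, and apply the transformation to each.
> 3. Return each leaf $T$ together with the union $F_T$ of the ellipsoids recorded at its ancestors.

> **Algorithm 2: Split$(T,\|\cdot\|,r)$**
>
> 1. Output the empty set and put $U\leftarrow T$. Write $U(p,s)=\{x\in U:\|x-p\|\le s\}$.
> 2. While some $p\in U$ has $\mu(U(p,r))\ge\eta$:
>    - put $a_i=\mu(U(p,ir))/\mu(T)$ and take the least $i\ge1$ with $a_{i+1}^2\le2a_i$;
>    - output $U(p,(i+1)r)$, then delete $U(p,ir)$ from $U$.

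**Theorem 1 (SVAC convergence).** *On every sample, SVAC builds at most $4d/\eta^2$ nodes in time $\mathrm{poly}(n,d,1/\eta)$, and the following hold.*

1. *Every node $T$ at depth $t\ge1$ satisfies $\beta_t\cdot\mathrm{tr}(\Sigma_T-I)\le1$. In particular, $\mathrm{tr}(\Sigma_T-I)\le L$ at every leaf.*
2. *Every leaf $T$ satisfies $\mathrm{vol}(F_T)\le\eta V_0$.*
3. *For every ball $B$ of radius $\sqrt d$, some leaf $T$ satisfies $\mu(B\setminus(F_T\cup T))\le3\eta$.*

In words, at negligible cost in volume and mass, an arbitrary data set is reduced to one whose matrix $C_T$ is bounded independently of $d$.

**Initialization:** The radius is found by a grid search. Let $\ell$ be the least radius of a ball that is centred at a sample point and has empirical mass at least $\delta-\eta$. If $\ell=0$, output that point. Otherwise try the radii
$$R_j=\tfrac\ell2(1+\eta)^{j/d},\qquad 0\le j\le\lceil d/\eta\rceil,\tag{2}$$
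rescaling the data so that $R_j$ becomes $\sqrt d$. Each leaf supplies candidate sets as described in §4. Output a candidate with enough empirical mass, taken from the smallest radius that has one.

## 4 Confidence Set Applications with SVAC

**Dimension-free Ratio.** The simplest candidate adds to $F_T$ one level set of the leaf's own Gaussian.

**Theorem 2.** *There is a learner that uses $\tilde O(d^2/\gamma^2)$ samples and $\mathrm{poly}(d,1/\gamma)$ time and outputs a union $S$ of at most $\log_2d$ ellipsoids. For every $P$, with probability at least $1-e^{-d}$,*
$$P(S)\ge\delta-\gamma,\qquad \mathrm{vol}(S)\le\exp(\tilde O(1/\gamma))\cdot\mathrm{OPT}.$$
*The ratio depends on $\gamma$ alone.*

**Unions of Balls.** One tree serves all balls of a given radius, so several leaves can be combined.

**Corollary 3.** *There is a $\mathrm{poly}(d,k,1/\gamma)$-time learner whose output $S$ satisfies the following with probability at least $1-e^{-d}$. It has $P(S)\ge\delta-\gamma$, and $\mathrm{vol}(S)\le\exp(\tilde O(k/\gamma))\,\mathrm{vol}(U)$ for every union $U$ of $k$ balls with $P(U)\ge\delta$.*

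**Ratio One.** At a leaf, the unknown centre may be taken to lie within a dimension-free distance of $m_T$. The relevant part of the ball can then be approximated from above by a polynomial whose degree does not depend on $d$. A semidefinite program searches over such polynomials.

**Theorem 4.** *There is a learner that uses $d^{\tilde O(\gamma^{-10})}$ samples and time, with an exponent depending on $\gamma$ alone, and outputs a set $S$ described by polynomial inequalities. For every $P$, with probability at least $1-e^{-d}$,*
$$P(S)\ge\delta-\gamma,\qquad \mathrm{vol}(S)\le\mathrm{OPT}.$$

For fixed slack, an efficient learner therefore attains the same coverage and volume guarantees as exhaustive search over balls.

## 5 Lower Bounds

It is natural to ask whether Theorems 2 and 4 can be combined. The answer is negative in the statistical query (SQ) model.

An *$a$-bounded SQ learner* makes at most $d^a$ adaptive queries $\varphi:\mathbb R^d\to[0,1]$. Each is answered by a number within $d^{-a}$ of $\mathbb E_P\varphi$. The learner may output any measurable set. It must succeed with probability $2/3$ for every $P$ and every valid way of answering.

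**Theorem 5.**

1. *For every $a\ge1$ there is $c>0$ such that, for all small enough $\gamma$, $\delta=3\gamma$ and all large enough $d$, no $a$-bounded SQ learner has ratio $\exp(\gamma^{-c})$.*
2. *There is an absolute constant $c>0$ such that, for all small enough $\gamma$, some $\delta$ and all large enough $d$, no $a$-bounded SQ learner with $a=c/(\gamma\sqrt{\ln(1/\gamma)})$ has ratio 1.*

These bounds have the same form as Theorems 2 and 4. The exact powers of $1/\gamma$ remain open.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem.* Oliver & Boyd, 1965.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

[3] M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

[4] S. Ben-David, N. Eiron, H. U. Simon. The computational complexity of densest region detection. *JCSS*, 2002.

[5] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

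[6] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[7] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. *COLT*, 2025.

[8] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. Preprint, 2025.

[9] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[10] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[11] V. Kanade, J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

[12] B. Mukhoty, D. Dey, P. Kar. Corruption-tolerant algorithms for generalized linear models. arXiv:2212.05430, 2022.

[13] W. Polonik. Minimum volume sets and generalized quantile processes. *Stoch. Proc. Appl.*, 1997.

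[14] C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.

[15] P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

[16] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Summary of Assumptions

No assumption is made on $P$. Running times count arithmetic operations on real numbers, with eigendecomposition treated as a polynomial-time primitive. The semidefinite program is solved only approximately. A single point counts as a degenerate ellipsoid. Theorem 5 concerns the SQ model only, whereas the algorithms work with samples directly.

## B Proof of Theorem 1

*Proof Outline.* Lemma 6 controls the sets produced by Split. Lemma 8 turns their small radius into the invariant, and Lemma 9 turns the invariant into a volume bound. Lemma 7 bounds the mass lost along a path. Lemmata 7–9 are in Appendix C.

*Size.* By Lemma 6(b), the squared masses of the nodes at depth $t$ sum to at most $2^t$. Hence at most $2^t/\eta^2$ of these nodes are nonempty. Each node at depth $t-1$ has exactly one empty child. By induction, depth $t$ has at most $2^{t+1}/\eta^2$ nodes. The total is at most $2^{H+2}/\eta^2\le4d/\eta^2$, and each node takes polynomial time.

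*Invariant.* Let $T'$ be a child of a node $T$ at depth $t\ge0$. The claim is trivial if $T'$ is empty. Otherwise, second moments are smallest about the mean, so $C_{T'}\preceq C_T$. By (1), or because $Q=0$ at the root,
$$Q_T^{1/2}C_{T'}Q_T^{1/2}\preceq\lambda I.$$
Let $p$ be the pivot of $T'$. Lemma 8 and Lemma 6(a) give
$$\lambda\,\mathrm{tr}(\Sigma_{T'}-I)=\mathrm{tr}(C_{T'}-\lambda I)_+\le\mathrm{tr}(C_{T'}M_T)\le\int_{T'}\|x-p\|_{M_T}^2\,d\mu\le\frac{16\rho^2}{\beta_t}=\frac\lambda{\beta_{t+1}} .$$

*Volume.* By the invariant and Lemma 9, an ellipsoid recorded at depth $t$ has volume at most $e^{-1/\beta_t}V_0$. For $1\le j<H$ we have $1/\beta_{H-j}>2^{j-1}L\ge jL$. Therefore
$$\mathrm{vol}(F_T)\le V_0\sum_{j\ge1}e^{-jL}\le V_0/L\le\eta V_0 .$$

*Coverage.* Let $B$ have centre $c$. We walk down from the root. At a node $T$ of depth $t<H$, define
$$K=\{x\in T\cap B:\|x-c\|_{M_T}^2\le4/\beta_t\}.$$
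At the root, $K=T\cap B$ because $4/\beta_0=d$. For $t\ge1$, every $x\in(T\cap B)\setminus K$ satisfies
$$\|x-c\|_{Q_T}^2=\|x-c\|^2-\|x-c\|_{M_T}^2<d-4/\beta_t .$$
By (1) and Lemma 7 with $s=1/\beta_t$, these points lie in $E_T$, except for a set of mass at most $\lambda\beta_t$.

The set $K$ has diameter at most $4/\sqrt{\beta_t}$ in $\|\cdot\|_{M_T}$. If $\mu(K)\ge\eta$, move to a child that contains $K$, which exists by Lemma 6(c). Otherwise move to the empty child. This second move loses mass less than $\eta$, and nothing is lost after it. The total mass lost on reaching a leaf is at most
$$\eta+\sum_{1\le t<H}\lambda\beta_t\le\eta+2\lambda/L=3\eta.\qquad\blacksquare$$

**Lemma 6.** *For any seminorm, the output of $\mathrm{Split}(T,\|\cdot\|,r)$ has the following properties.*

*(a) Each nonempty set has mass at least $\eta$ and lies within distance $\rho r$ of its pivot.*

*(b) The squared masses of the sets sum to at most $2\mu(T)^2$.*

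*(c) Every $K\subseteq T$ with diameter at most $r$ and $\mu(K)\ge\eta$ is contained in one of the sets.*

*Proof.* (a) The mass bound follows from the loop condition. If an index $j$ fails the test, then $a_j<1/2$ and $a_{j+1}>\sqrt{a_j}$. Also $a_1\ge\eta$. So if $1,\dots,i-1$ all fail, with $i\ge2$, then $\eta^{2^{-(i-2)}}\le a_{i-1}<1/2$. This gives $i+1\le\rho$, which also holds when $i=1$.

(b) The deleted sets are disjoint. Summing over the iterations gives $\sum a_{i+1}^2\le2\sum a_i\le2$.

(c) The loop cannot stop while $K\subseteq U$, since any point of $K$ is a valid pivot. Consider the first deleted set $U(p,ir)$ that meets $K$. Just before this deletion $K\subseteq U$, so $K\subseteq U(p,(i+1)r)$. ∎

## C Some Helpful Results

**Lemma 7.** *Let $Q\succeq0$ and $Q^{1/2}C_TQ^{1/2}\preceq\sigma^2I$. For every $c\in\mathbb R^d$ and $s>0$,*
$$\mu\{x\in T:\|x-m_T\|_Q^2>\|x-c\|_Q^2+s\}\le\sigma^2/s.$$

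*Proof.* Put $u=Q^{1/2}(x-m_T)$ and $\Delta=Q^{1/2}(c-m_T)$. We may assume $\Delta\neq0$. Then
$$\|u\|^2-\|u-\Delta\|^2=2\langle u,\Delta\rangle-\|\Delta\|^2\le\langle u,\Delta/\|\Delta\|\rangle^2 .$$
The right side integrates over $T$ to at most $\sigma^2$. Apply Markov's inequality. ∎

**Lemma 8.** *Let $0\preceq Q\preceq I$, $M=I-Q$, $C\succeq0$ and $Q^{1/2}CQ^{1/2}\preceq\lambda I$. Then $\mathrm{tr}(C-\lambda I)_+\le\mathrm{tr}(CM)$.*

*Proof.* The matrices $C^{1/2}QC^{1/2}$ and $Q^{1/2}CQ^{1/2}$ have the same eigenvalues. Hence
$$C-\lambda I\preceq C-C^{1/2}QC^{1/2}=C^{1/2}MC^{1/2}.$$
Let $\Pi$ project onto the positive eigenspace of $C-\lambda I$. Since $C^{1/2}MC^{1/2}\succeq0$,
$$\mathrm{tr}(C-\lambda I)_+=\mathrm{tr}(\Pi(C-\lambda I))\le\mathrm{tr}(\Pi C^{1/2}MC^{1/2})\le\mathrm{tr}(CM).\qquad\blacksquare$$

**Lemma 9.** *If $\Sigma\succeq I$ and $\mathrm{tr}(\Sigma-I)\le b$, then for every real $s$ the set $\{x:\|x-m\|_{\Sigma^{-1}}^2\le d+s\}$ has volume at most $e^{(b+s)/2}V_0$.*

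*Proof.* The volume is $(\det\Sigma)^{1/2}(1+s/d)_+^{d/2}V_0$. Apply $1+z\le e^z$ to both factors. ∎

**Lemma 10.** *Consider the sets defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $q$. If $n\ge C\eta^{-2}s(d+1)^q\log(2s)$, then with probability at least $1-e^{-d}/3$ all these sets, and all balls, satisfy $|\mu(S)-P(S)|\le\eta$.*

*Proof.* One inequality gives VC dimension at most $(d+1)^q$. By Sauer's lemma, the whole class has VC dimension $O(s(d+1)^q\log 2s)$. For a class of VC dimension $v$, the uniform deviation is $O(\sqrt{(v+\log(1/\zeta))/n})$ with probability $1-\zeta$, by [16, Ch. 8] and McDiarmid's inequality. ∎

**Lemma 11.** *Suppose $|\mu(B)-P(B)|\le\eta<\delta$ for all balls. If $\ell=0$, the point that is output has probability at least $\delta-2\eta$. Otherwise, for some radius $R^\circ$ in (2), there is a ball of radius $R^\circ$ with empirical mass at least $\delta-\eta$ and volume at most $(1+\eta)\mathrm{OPT}$.*

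*Proof.* The first claim is immediate. Let $\hat R$ be the least radius of a ball of empirical mass at least $\delta-\eta$. This ball has volume at most $\mathrm{OPT}$. It contains a sample point, so $\ell/2\le\hat R\le\ell$. The grid spans $[\ell/2,\ell]$, and consecutive volumes differ by a factor $1+\eta$. Take the least grid radius $R^\circ\ge\hat R$. ∎

## D Dimension-free Ratio

**Proof of Theorem 2.** Set $\eta=\gamma/6$. The candidate of a leaf $T$ is
$$S_T=F_T\cup\{x:\|x-m_T\|_{Q_T}^2\le d+L\},$$
a union of at most $H$ ellipsoids. It is accepted if $\mu(S_T)\ge\delta-5\eta$. Choose $n$ by Lemma 10 with $s=\lceil\log_2d\rceil$ and $q=2$, and assume its conclusion.

By Theorem 1 and Lemma 9, every candidate has volume at most $(e^L+\eta)V_0$. By Theorem 1(3) and Lemma 7 with $s=L$, every ball $B$ of the current radius has a leaf with
$$\mu(B\setminus S_T)\le3\eta+\lambda/L=4\eta.\tag{3}$$
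So a candidate is accepted at the radius $R^\circ$ of Lemma 11, if not earlier. The output has probability at least $\delta-6\eta$ and volume at most $(e^L+\eta)(1+\eta)\mathrm{OPT}\le2e^L\,\mathrm{OPT}$. Finally, $L=32\rho^2/\eta=\tilde O(1/\gamma)$. ∎

**Proof of Corollary 3.** Set $\eta=\gamma/(8k)$ and $k'=\lceil k\ln(1/\eta)\rceil$. Apply Lemma 10 to unions of $k'\lceil\log_2d\rceil$ ellipsoids. If $k$ sample points carry empirical mass at least $\delta-\eta$, output them.

Otherwise use the grid (2) for every positive pairwise distance $\ell$. At each radius, greedily pick $k'$ candidates $S_T$, each time covering as much new empirical mass as possible. Output their union at the least radius where its mass reaches $\delta-(4k+2)\eta$. This set has probability at least $\delta-(4k+3)\eta\ge\delta-\gamma$.

Now let $U$ be a union of $k$ balls with $P(U)\ge\delta$. Replace each ball by the smallest ball enclosing its sample points. The largest resulting radius is positive and lies in $[\ell/2,\ell]$ for some pairwise distance $\ell$. So at some grid radius there are $k$ balls, each of volume at most $(1+\eta)\mathrm{vol}(U)$, that together have empirical mass at least $\delta-\eta$.

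By (3), some $k$ candidates at this radius cover mass at least $\delta-(4k+1)\eta$. Each greedy step closes at least a $1/k$ fraction of the gap to that mass, so $k'$ steps leave a gap of at most $\eta$. The output therefore has volume at most $2k'e^L\,\mathrm{vol}(U)$. ∎

## E Ratio One

**Proof of Theorem 4.**

*Proof Outline.* We restrict each leaf to a thin shell, solve a convex relaxation on that shell, and round the solution with random thresholds. Lemma 12 shows that the relaxation has a good solution.

Set $\eta=\gamma/13$ and $W=4\lambda(1+L)/\eta$. Let $D=O(W^4/\eta^2)=\tilde O(\gamma^{-10})$ be as in Lemma 12. Fix a leaf $T$ and translate so that $m_T=0$. Theorem 1(1) gives
$$C_T\preceq\lambda(1+L)I=(\eta W/4)\,I.\tag{4}$$
Define
$$A=\{x:|\,\|x\|^2-d\,|\le W\},\qquad F=F_T\cup\{x:\|x\|^2<d-W\}.$$
By Lemma 9 and Theorem 1(2), $\mathrm{vol}(A)\le e^{W/2}V_0$ and $\mathrm{vol}(F)\le2\eta V_0$.

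*The relaxation.* Let $\phi(x)$ list an orthonormal basis, in $L^2(A,dx)$, of the polynomials of degree at most $2D$. It can be computed from the explicit moments of a shell. Put $h_G=\phi^\top G\phi$, so that $\int_Ah_G\,dx=\mathrm{tr}\,G$. Consider
$$\text{maximize }\ \Psi(G)=\int_{A\setminus F}\min(1,h_G)\,d\mu\quad\text{subject to}\quad G\succeq0,\ \ \mathrm{tr}\,G\le(1+\eta)V_0 .$$
The objective is concave. Its Lipschitz constant is at most $\max_A\|\phi\|^2\le\exp(\mathrm{poly}(d,D))$, because $A$ contains a ball of radius $1/\mathrm{poly}(d)$ and has diameter $\mathrm{poly}(d,D)$. The ellipsoid method therefore finds a feasible $G$ within $\eta$ of the optimum in time $\mathrm{poly}(n,d^D)$.

*Its value.* Let $B$ be a ball of radius $\sqrt d$ and centre $c$, and let $T$ be its leaf from Theorem 1(3). We claim that there is a vector $c'$ with $\|c'\|^2\le W$ such that all of $T\cap B$, except for mass $\eta$, satisfies
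$$\|x-c'\|^2\le d,\qquad \|x\|^2\le d+W,\qquad|\langle x,c'\rangle|\le W.\tag{5}$$

- **Case 1: $\|c\|^2>W$.** Take $c'=0$. A point of $B$ with $\|x\|^2>d$ has $\langle x,c/\|c\|\rangle>\sqrt W/2$. By (4), such points of $T$ have mass at most $\eta$.
- **Case 2: $\|c\|^2\le W$.** Take $c'=c$. By (4) and Lemma 7 with $Q=I$, the second condition fails on mass at most $\eta/4$. By Chebyshev's inequality, so does the third.

A point satisfying (5) lies in $F$ or in $A$. In the latter case, the polynomial $f$ of Lemma 12 is at least 1 there. Moreover, $f^2=h_{G^*}$ for a feasible rank-one matrix $G^*$. Hence $\mu(F)+\Psi(G^*)\ge\mu(B)-4\eta$, and the computed solution satisfies
$$\mu(F)+\Psi(G)\ge\mu(B)-5\eta.\tag{6}$$

*Rounding.* Divide $A$ into $N$ concentric shells $A_1,\dots,A_N$ of equal volume. Draw independent uniform $\theta_1,\dots,\theta_N\in(0,1]$ and form the candidate
$$S=F\cup\bigcup_{j=1}^N\{x\in A_j:(1-5\eta)\min(1,h_G(x))\ge\theta_j\}.$$
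Do this $\lceil(d+2)/\eta\rceil$ times for each radius and each leaf. A candidate is accepted if $\mu(S)\ge\delta-12\eta$. There are at most $J=O(d^3/\eta^4)$ candidates, and we take $N=\lceil e^W\eta^{-2}\ln(3e^dJ)\rceil$.

*Volume.* The $N$ pieces have independent volumes in $[0,e^{W/2}V_0/N]$. Their sum has mean at most $(1-5\eta)(1+\eta)V_0\le(1-4\eta)V_0$. By Hoeffding's inequality, it exceeds $(1-3\eta)V_0$ with probability at most $\exp(-2\eta^2Ne^{-W})$. So with probability at least $1-e^{-d}/3$, every candidate has volume at most $(1-\eta)V_0$.

*Coverage.* Take the ball of Lemma 11 and its leaf. By (6), $\mathbb E_\theta\,\mu(S)\ge\delta-11\eta$. Any random variable $X\in[0,1]$ satisfies $\Pr(X\ge\mathbb EX-\eta)\ge\eta$. Hence one of the repetitions is accepted with probability at least $1-e^{-d}/3$. The output then has volume at most $(1-\eta)(1+\eta)\mathrm{OPT}\le\mathrm{OPT}$.

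All candidates are given by one Boolean formula in $O(N+\log d)$ inequalities of degree at most $4D$. Since $D\ge W$, Lemma 10 applies with $n=d^{O(D)}$ and gives $P(S)\ge\delta-13\eta$. The three failure probabilities sum to at most $e^{-d}$. ∎

**Lemma 12.** *There is an integer $D$ with $W\le D=O(W^4/\eta^2)$ for which the following holds. Whenever $\|c'\|^2\le W$, there is a polynomial $f$ of degree at most $2D$ such that $\int_Af^2\,dx\le(1+\eta)V_0$ and $f\ge1$ at all points of $A$ that satisfy (5).*

*Proof.* We use a standard approximation of the sign function [9]. There is an absolute constant $C_0\ge1$ such that, for $\kappa,\tau\in(0,1/2)$, some real polynomial $g$ of degree at most $C_0\kappa^{-1}\ln(1/\tau)$ satisfies
$$|g|\le1\ \text{ on }[-1,1],\qquad |g(y)-\mathrm{sign}(y)|\le\tau\ \text{ for }\kappa\le|y|\le1 .$$
Take
$$D=\lceil(80C_0W^2/\eta)^2\rceil,\qquad Z=40W\sqrt D,\qquad\kappa=\frac\eta{2Z},\qquad\tau=e^{-W}.$$
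Then $\deg g\le D$. By the extremal property of Chebyshev polynomials, $|g(y)|\le(2|y|)^D$ for $|y|>1$. Define
$$w=\|x-c'\|^2-d,\qquad y=\frac{w-\eta/2}Z,\qquad f(x)=\frac{1-g(y)}{2-\tau}.$$
On $A$ we have $Z|y|\le3W+2|\langle x,c'\rangle|$. Thus (5) implies $-1\le y\le-\kappa$, and so $f\ge1$.

To bound the integral, split $A$ into three regions.

1. Where $|y|\le1$ and $w\le\eta$, we have $|f|\le1+\tau$. This region has volume at most $e^{\eta/2}V_0$.
2. Where $|y|\le1$ and $w>\eta$, we have $|f|\le\tau$. This contributes at most $\tau^2e^{W/2}V_0$.
3. Where $|y|>1$, we have $f^2\le4(2|y|)^{2D}$.

For the third region, let $x$ be uniform on the ball $\|x\|^2\le d+W$, whose volume is at most $e^{W/2}V_0$. For a unit vector $u$,
$$\mathbb E\langle x,u\rangle^{2D}\le\big(2D(d+W)/d\big)^D\le(4DW)^D .$$
So $\langle x,c'\rangle$ has $L^{2D}$ norm at most $2W\sqrt D$. It follows that $2y\mathbf 1_A$ has $L^{2D}$ norm at most $14W\sqrt D/Z<1/e$. The third region therefore contributes at most $4e^{W/2-2D}V_0$.

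The sum of the three contributions is at most $(e^{\eta/2}+9e^{-W})V_0\le(1+\eta)V_0$. ∎

## F Lower Bounds

Let $P_0$ be uniform on the ball of radius $\sqrt d$ about the origin. It is the law of
$$x=\sqrt d\,e^{-\xi/d}\,g/\|g\|,$$
where $\xi\sim\mathrm{Exp}(1)$ and $g\sim\mathcal N(0,I)$ are independent.

Given a unit vector $v$, a law $\nu$ on $\mathbb R$ and an interval $\mathcal I$, define $P_v$ in the same way with one change. Whenever $\xi\in\mathcal I$, the coordinate $z=\langle g,v\rangle$ is drawn from $\nu$. As $d\to\infty$, the pair $\big((d-\|x\|^2)/2,\ \langle x,v\rangle\big)$ converges in law to $(\xi,z)$.

Let $h_i$ be the orthonormal Hermite polynomials. We use the following classical quadrature result [1]. If $h_j(u)\ne0$, some finitely supported random variable $Y$ shares its first $2j$ moments with $\mathcal N(0,1)$ and satisfies
$$\Pr(Y=u)=1\Big/\sum_{i\le j}h_i(u)^2 .$$
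For $u=0$ and even $j$, this is the symmetric Gauss–Hermite rule, and $\sum_{i\le j}h_i(0)^2=(j+1)\binom j{j/2}2^{-j}\le\sqrt{j+1}$.

In both parts, $\nu$ is the law of $\sqrt{1-\epsilon^2}\,Y+\epsilon Y'$, with $Y'$ an independent standard Gaussian and $\epsilon>0$ small. This law matches the same moments and has finite $\chi^2$-divergence from $\mathcal N(0,1)$.

**Proof of Theorem 5.**

*Part 1.* Fix an integer $j>3a$ and let $\mathcal I=[0,\infty)$. For large $s$, the quadrature with $u=2s$ has an atom of mass at least $c_js^{-2j}$, where $c_j>0$ depends only on $j$. Choose $s=(c_j/(6\gamma))^{1/(2j)}$. For small $\epsilon$ and large $d$, we get $P_v(\langle x,v\rangle\ge s)\ge3\gamma=\delta$.

All these points lie in the ball with centre $sv$ and squared radius $d-s^2$. Hence $\mathrm{OPT}\le e^{-s^2/2}V_0$. By Lemma 13, the ratio is at least $\gamma e^{s^2/2}$. This exceeds $\exp(\gamma^{-1/(2j)})$ for small $\gamma$.

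*Part 2.* For large even $j$, use the quadrature with $u=0$ and set
$$\omega=(j+1)^{-1/2},\qquad s=(4\ln j)^{-1/2},\qquad\mathcal I=[1+s\omega/8,\ 1+s\omega/4],\qquad b=e^{s^2/2-1}.$$
Let $B$ have centre $sv$ and squared radius $d-2+s^2$. Then $\mathrm{vol}(B)\le bV_0$. In the limit $d\to\infty$, the event $x\in B$ becomes $\xi+sz\ge1$. Under $P_0$ its probability is
$$\mathbb E\min(1,e^{sz-1})\ge b-\mathbb E\big[e^{sz-1}\mathbf 1\{z>1/s\}\big]\ge b-e^{-1/(2s^2)}=b-j^{-2}.$$

For $\xi\in\mathcal I$, the threshold $(1-\xi)/s$ lies in $[-\omega/4,-\omega/8]$. A standard Gaussian exceeds it with probability at most $1/2+\omega/8$. Since $\Pr(Y\ge0)\ge(1+\omega)/2$, a draw from $\nu$ exceeds it with probability at least $1/2+3\omega/8$ when $\epsilon$ is small. Passing from $P_0$ to $P_v$ therefore raises the limiting probability of $B$ by at least
$$\Pr(\xi\in\mathcal I)\cdot\frac\omega4\ge\frac{s\omega^2}{32e^2}=:\Delta .$$

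Since $\Delta=\Theta(1/(j\sqrt{\ln j}))$, we have $P_v(B)\ge b+\Delta/2=:\delta$ for large $j$ and then large $d$. Take the largest even $j$ with $\Delta\ge4\gamma$, so that $j=\Theta(1/(\gamma\sqrt{\ln(1/\gamma)}))$. For $0<a<j/3$, Lemma 13 shows that the ratio is at least $(b+\Delta/4-d^{-a})/b>1$. ∎

**Lemma 13.** *Let $\nu$ match the first $2j$ moments of $\mathcal N(0,1)$ and have finite divergence $\chi^2$ from it, and let $0<a<j/3$. Suppose that $\mathrm{OPT}\le bV_0$ for every $P_v$. Then for large $d$, every $a$-bounded SQ learner has ratio at least $(\delta-\gamma-d^{-a})/b$.*

*Proof.* Fix a query $\varphi$. Put
$$\bar\varphi(g)=\mathbb E_\xi[\varphi(x)\mathbf 1\{\xi\in\mathcal I\}]\in[0,1],\qquad f_v(g)=\frac{d\nu}{d\mathcal N(0,1)}(\langle g,v\rangle)-1 .$$
Then $\mathbb E_{P_v}\varphi-\mathbb E_{P_0}\varphi=\langle\bar\varphi,f_v\rangle$ in Gaussian $L^2$. The Hermite coefficients of $f_v$ vanish up to degree $2j$, so $|\langle f_v,f_{v'}\rangle|\le\chi^2|\langle v,v'\rangle|^{2j}$. For independent uniform unit vectors $v,v'$, the Cauchy–Schwarz inequality gives
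$$\mathbb E_v\langle\bar\varphi,f_v\rangle^2=\langle\bar\varphi\otimes\bar\varphi,\ \mathbb E_vf_v\otimes f_v\rangle\le\big(\mathbb E\langle f_v,f_{v'}\rangle^2\big)^{1/2}\le\chi^2(4j/d)^j .$$

Run the learner on exact answers from $P_0$, and treat the indicator of its output $S$ as one more query. These queries do not depend on $v$. By Markov's inequality, some query has expectations under $P_v$ and $P_0$ that differ by more than $d^{-a}$ with probability at most
$$(d^a+1)\,d^{2a}\chi^2(4j/d)^j=o(1).$$

So for some $v$, with probability above $1/2$ over the learner's coins, the run is also a valid run on $P_v$ and
$$P_v(S)\le P_0(S)+d^{-a}\le\mathrm{vol}(S)/V_0+d^{-a}.$$
The learner succeeds with probability $2/3$ against the oracle for $P_v$ that answers as $P_0$ whenever this is allowed. Hence some successful run has $\mathrm{vol}(S)\ge(\delta-\gamma-d^{-a})V_0$, which proves the claim. ∎
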